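# Sharp thresholds for approximation of random classifiers by shallow ReLU and other piecewise polynomial networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well networks with one hidden layer approximate a random classifier of $m$ Gaussian points in $\mathbb R^d$. The width $K$ tends to infinity, $K=o(d)$, and the parameters are unrestricted. For rectified linear units, exact classification has a sharp threshold at $m=\frac13Kd\log_2K$. Above the threshold, the error converges to Shannon's distortion–rate function. The constant is the reciprocal of the number of units needed to form a compactly supported bump. It equals $1/(k+2)$ for the $k$th rectified power, and we find it for every non-polynomial piecewise polynomial activation with affine tails. In particular, rounding the corner of the rectifier raises the threshold by one half. The main tool is a noise stability theorem for networks with arbitrary weights.

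**Keywords:** Random classifiers; Storage capacity; Activation functions; Noise stability; Covering numbers

## 1. Introduction

A sufficiently wide network with one hidden layer computes every classifier on a finite set. To compare types of computational units, one needs to know how many units a typical classifier requires, and what error remains when there are fewer. For a single perceptron, Cover (1965) found a sharp threshold at two data points per weight.

Kůrková and Sanguineti (2023, 2025) studied random classifiers and networks with piecewise polynomial activations. They combined concentration of measure with the growth function bounds of Bartlett, Harvey, Liaw, and Mehrabian (2019). Their estimates describe networks that are small relative to the data and, at a fixed depth, depend only weakly on the activation. They suggested that sharper results might come from the coherence of the sets of input–output functions.

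Baum (1988) showed that about $m/d$ threshold units classify $m$ points in general position in $\mathbb R^d$. Bubeck, Eldan, Lee, and Mikulincer (2020) fitted real labels with $4\lceil m/d\rceil$ rectified linear units (ReLU). Counting allows $K$ units to store $O(Kd\log K)$ binary labels (Mitchison & Durbin, 1989; Bartlett et al., 2019), and Montanari and Zhou (2022) removed the logarithm under a margin condition. Replica calculations for constrained models with fixed output weights predict order $\sqrt{\log K}$ labels per weight for threshold units (Monasson & Zecchina, 1995; Xiong, Kwon, & Oh, 1997) and a bounded number for ReLU (Baldassi, Malatesta, & Zecchina, 2019; Nishiyama & Ohzeki, 2024). Zavatone-Veth and Pehlevan (2021) raised the problem of determining how the capacity of fully connected networks depends on the activation.

We solve this problem, to leading order, for Gaussian data, unrestricted parameters, widths $K=o(d)$, and a class containing the commonly used piecewise polynomial activations. The capacity is $Kd\log_2K/\nu$, where $\nu$ is the number of units needed to form a bump. We also obtain the whole error curve above capacity.

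The main difficulty is to show that no arrangement of units does better than bumps. Nearly parallel rectifiers with large output weights can cancel to high order, so Lipschitz estimates are of no use. We prove that a network is stable under noise whenever its directions are too spread out to form bumps. Related theorems are known for a single threshold unit (Peres, 2004) and for polynomials (Kane, 2011). A regularized form of the scaling of Barthe (1998) and Forster (2002) then reduces every network to this case. The matching construction combines Baum's slabs with soft covering (Wyner, 1975). Its second moment step is close to the study of exceptional projections by Montanari and Zhou (2022).

Section 2 fixes notation and defines $\nu$. Section 3 gives the probabilistic model and a general bound. Section 4 states the main results and their consequences. The proofs are in Section 5, and Section 6 discusses limitations.

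## 2. Preliminaries

### 2.1. Classifiers on finite domains

Let $X\subset\mathbb R^d$ have $m$ points, let $f:X\to\{-1,1\}$, and let $\mathcal H$ be a set of $\{-1,1\}$-valued functions on $\mathbb R^d$. We write

$$\operatorname{err}(f,\mathcal H):=\min_{h\in\mathcal H}\frac1m\operatorname{card}\{x\in X: h(x)\ne f(x)\}.$$

The $l_1$- and $l_2$-distances of $f$ from $\mathcal H$ are then $2m\operatorname{err}$ and $2\sqrt{m\operatorname{err}}$. The *growth function* $\Pi_{\mathcal H}(m)$ is the largest number of restrictions of $\mathcal H$ to $m$ points.

The standard Gaussian measure, in any dimension, is denoted by $\gamma$. We put $\operatorname{dist}(g,h):=\gamma\{g\ne h\}$. The *covering number* $N(\mathcal H,\eta)$ is the least size of a subset of $\mathcal H$ that comes within distance $\eta$ of every element. The binary entropy in bits is denoted by $H$, and $\operatorname{sgn}0:=1$.

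### 2.2. Shallow networks and bump numbers

Let $\mathcal M=\mathcal M(\psi,d,K)$ be the set of functions

$$x\mapsto\operatorname{sgn}\Big(a_0+\sum_{j=1}^Ka_j\psi(v_j\cdot x+b_j)\Big),\qquad a_j,b_j\in\mathbb R,\quad v_j\in\mathbb R^d.$$

The *rectified powers* are $\rho_k(t)=t_+^k$, and $t_+^0$ denotes the unit step.

We consider right-continuous, non-polynomial activations $\psi$ with finitely many polynomial pieces. Such a $\psi$ is *admissible* if it is a rectified power or if its two unbounded pieces are affine. In the latter case, subtracting the left piece and shifting the argument gives

$$\psi_0(t)=\vartheta\,t_+^e+g_0(t),\qquad e\in\{0,1\},\tag{1}$$

where $g_0$ has compact support.

A *bump* is a compactly supported piecewise polynomial that is nonzero on a set of positive measure. Table 1 defines the *bump number* $\nu=\nu(\psi)$. It also gives a bump formed by $\nu$ units, up to an affine function.

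**Table 1.** Bump numbers.

| Activation | Examples | $\nu$ | Bump |
|---|---|---|---|
| $\vartheta=0$ | hat | $1$ | $\psi_0(t)$ |
| $\vartheta\ne0$, $e=0$ | ramp sigmoid, ReLU6, Heaviside | $2$ | $\psi_0(t)-\psi_0(t-1)$ |
| $\vartheta\ne0$, $e=1$, $g_0\ne0$ | hard swish, Huberized ReLU | $2$ | $\psi_0(t)-\frac12\psi_0(2t)$ |
| $\vartheta\ne0$, $e=1$, $g_0=0$ | ReLU, leaky ReLU | $3$ | $t_+-2(t-1)_++(t-2)_+$ |
| $\rho_k$, $k\ge2$ | rectified power | $k+2$ | $\sum_{j=0}^{k+1}(-1)^j\binom{k+1}j(t-j)_+^k$ |

The function in the third row is nonzero because $g_0(t)=g_0(2t)/2$ and compact support would force $g_0=0$. We say that the last two rows are of *power type*. Their bumps are B-splines, which are positive on an open interval.

## 3. Probabilistic bounds on approximation errors

### 3.1. Random data and random classifiers

The points $x_1,\dots,x_m$ of $X$ are independent with law $\gamma$. The labels $y_i=f(x_i)$ are independent uniform signs, independent of $X$. We consider only semialgebraic families $\mathcal H$, so all events below are measurable.

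### 3.2. A bound in terms of covering numbers

The next theorem takes coherence into account by merging classifiers that are close to each other. The growth function enters only through a term that can be made negligible.

**Theorem 3.1.** *Let $0<\eta<1$ and $0<\delta\le D\le\frac12$. Then*

$$\mathrm P[\operatorname{err}(f,\mathcal H)\le D-\delta]\le N(\mathcal H,\eta)\,2^{-m(1-H(D))}+2\,\Pi_{\mathcal H}(\lceil m/\eta\rceil)^2\,(8\eta^\delta)^m.$$

## 4. Approximation by shallow perceptron networks

### 4.1. Sharp probabilistic bounds

From now on, $\psi$ is a fixed admissible activation. Let $k$ be the largest degree of its pieces, with $k=1$ if they are all constant. Put

$$m^*:=\frac{Kd\log_2K}{\nu(\psi)}.$$

**Theorem 4.1.** *Let $K\to\infty$, $K/d\to0$, and $m/m^*\to\alpha\in(0,\infty)$.*

*(i) If $\alpha<1$, then $\operatorname{err}(f,\mathcal M)=0$ with probability tending to one.*

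*(ii) If $\alpha\ge1$, then $\operatorname{err}(f,\mathcal M)$ converges in probability to the solution $D(\alpha)\in[0,\frac12)$ of $H(D)=1-1/\alpha$.*

The limit in (ii) is the error of an optimal lossy code with $m^*$ bits (Shannon, 1959). The lower bound on the error follows from Theorem 3.1 and the next estimate.

**Theorem 4.2.** *Let $K\to\infty$ and $K/d\to0$. For every fixed $\eta>0$,*

$$\log_2N(\mathcal M,\eta)\le(1+o(1))\,m^*.$$

The bump number enters through the following theorem, which does not restrict the sizes of the weights or the dimension.

**Theorem 4.3.** *Let $B<\nu(\psi)$ and $\eta>0$. There is a constant $C$ such that the following holds for all large $K$. Let*

$$F(z)=P(z)+\sum_ja_j\psi(v_j\,w_j\cdot z+b_j),\qquad \sum_jw_jw_j^T\preceq BI,\tag{2}$$

*where there are at most $K$ units, the $w_j$ are unit vectors, $v_j>0$, and $P$ is a polynomial of degree at most $k$. If $z,z'$ are jointly Gaussian standard vectors with cross-covariance $(1-\varepsilon^2)I$ and $\varepsilon\le(\ln K)^{-C}$, then*

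$$\mathrm P[\operatorname{sgn}F(z)\ne\operatorname{sgn}F(z')]\le\eta.$$

The condition on $B$ is sharp. With $B=\nu$, one can place a bump of width $1/K$ on each of $\lfloor K/\nu\rfloor$ coordinate axes. With constant probability, $z$ then lies in exactly one bump, at a negative value, while $z'$ lies in none.

### 4.2. Consequences for activation functions

Solving $m=m^*$ for $K$ gives the following.

**Corollary 4.4.** *Let $m/d\to\infty$ and $m\le d^2$. With probability tending to one, the least width of a shallow network computing $f$ is*

$$(1+o(1))\,\frac{\nu(\psi)\,m}{d\log_2(m/d)}.$$

Thus a typical classifier needs three ReLUs, or four squared ReLUs, for every two ramp sigmoids. Any nontrivial piecewise polynomial modification of the ReLU on a bounded interval, however small, saves one third of the units. The reason is that a modified rectifier is no longer homogeneous, so two copies at different scales form a bump.

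### 4.3. Consequences for network depth

**Corollary 4.5.** *Let $\psi=\rho_k$ with $k\ge1$, and let $m,d$ be as in Corollary 4.4. With probability tending to one, $f$ is computed by a network with two hidden layers and $(1+o(1))m/\log_2(m/d)$ parameters. This is smaller by the factor $k+2+o(1)$ than the number of parameters of the smallest fully connected shallow network computing $f$.*

## 5. Methods and proofs

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the quantities fixed in a statement, but not on $K$, the dimension, or the network.

### 5.1. Ghost samples and proof of Theorem 3.1

Fix a smallest $\eta$-net of $\mathcal H$. A fixed classifier makes at most $Dm$ errors with probability at most $2^{-m(1-H(D))}$. A union bound over the net gives the first term.

Suppose that no element of the net does so well, but $\operatorname{err}(f,\mathcal H)\le D-\delta$. Then some set $\{g\ne h\}$, with $g,h\in\mathcal H$, has measure at most $\eta$ and contains at least $\delta m$ points of $X$. Add independent Gaussian points to reach a total of $\lceil m/\eta\rceil$. By Markov's inequality, the set contains at most $3m$ of all the points with conditional probability at least $\frac12$.

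Given the pooled points, $X$ is a uniformly random subset of size $m$, and the sets $\{g\ne h\}$ have at most $\Pi_{\mathcal H}(\lceil m/\eta\rceil)^2$ traces. A given trace of size at most $3m$ meets $X$ in at least $\delta m$ points with probability at most $2^{3m}\eta^{\delta m}$. This gives the second term. □

### 5.2. Localization and proof of Theorem 4.3

We show that restricting $F$ to a small random neighborhood makes its sign almost constant with probability bounded below. The theorem follows by repeating this step.

For functions, $\|\cdot\|$ is the norm of $L^2(\gamma)$, and $g^{[n]}$ is the Hermite component of degree $n$. We use three known facts.

*Polynomials.* A nonzero polynomial $P$ of degree at most $N$ satisfies $\|P\|_q\le(q-1)^{N/2}\|P\|$ for $q\ge2$ (hypercontractivity; Janson, 1997). It also satisfies $\gamma\{|P|\le\kappa\|P\|\}\le CN\kappa^{1/N}$ (Carbery & Wright, 2001).

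*The Gaussian Brascamp–Lieb inequality* (see Chen, Dafnis, & Paouris, 2015). If unit vectors satisfy $\sum_sw_sw_s^T\preceq B'I$, then for $x\sim\gamma$ and $\phi_s\ge0$,

$$\mathrm E\prod_s\phi_s(w_s\cdot x)\le\prod_s\big(\mathrm E\,\phi_s(w_s\cdot x)^{B'}\big)^{1/B'}.\tag{3}$$

Applying this to $e^{u\phi_s}$ and letting $u\to0$ gives, for bounded $\phi_s$,

$$\operatorname{Var}\sum_s\phi_s(w_s\cdot x)\le B'\sum_s\mathrm E\,\phi_s(w_s\cdot x)^2.\tag{4}$$

*The Newton and Hermite–Genocchi formulas* (see de Boor, 2005). For nodes $\ell_j=\ell_0+\lambda_j$, $0\le j\le q$,

$$\sum_ja_jg(\ell_j)=\sum_{i=0}^q\frac{Q_i}{i!}\,\mathrm E\,g^{(i)}(\ell^{(i)}),\qquad Q_i:=\sum_ja_j\prod_{l<i}(\lambda_j-\lambda_l).\tag{5}$$

Here $\ell^{(i)}$ is a uniformly random convex combination of $\ell_0,\dots,\ell_i$. The formula holds for smooth $g$, and for $g=\rho_k$ if $q\le k$ and no node is zero. Each $Q_i$ is a combination of the *moments* $\sum_ja_j\lambda_j^h$, $h\le i$. The coefficients are, up to sign, elementary symmetric functions of $\lambda_0,\dots,\lambda_{i-1}$.

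Fix $F$ as in (2). The first lemma shows that, at high degrees, cancellation is confined to small groups of units.

**Lemma 5.1.** *There are a constant $n_0>k$ and a partition of the units into groups $\Gamma$ with the following properties. Each group has at most $\nu-1$ units, and its lines $\mathbb Rw_j$ make angles at most $1/10$. If each $F_\Gamma$ is a sum of square integrable functions of the variables $w_j\cdot z$, $j\in\Gamma$, then for $n\ge n_0$,*

$$\tfrac12\sum_\Gamma\|F_\Gamma^{[n]}\|^2\le\Big\|\sum_\Gamma F_\Gamma^{[n]}\Big\|^2\le2\sum_\Gamma\|F_\Gamma^{[n]}\|^2.$$

**Proof.** Choose $0<\theta\le1/10$ with $\nu\cos^2\theta>B$. By (2), at most $\nu-1\le k+1$ of the lines lie within angle $\theta$ of any one of them. Put $\theta_i=100^{-i}\theta$. For every $j$ there is $i\le k$ such that the balls of radii $\theta_i$ and $\theta_{i+1}$ around $\mathbb Rw_j$ contain the same set of units.

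If two such sets meet, the one with the smaller radius is contained in the other, by the triangle inequality. Take the maximal sets as groups. If the centers of two groups make an angle $\beta\le\pi/2$, then $\beta\ge\theta_k$, and both groups lie within $\beta/100$ of their centers.

In a group with center $w$, rescale the directions to the form $w+\lambda_j$ with $\lambda_j\perp w$. For distinct groups,

$$\mu_{\Gamma\Gamma'}:=\max_{j,j'}|(w+\lambda_j)\cdot(w'+\lambda'_{j'})|\le\cos\beta+\frac{\beta\sin\beta}{25}+\frac{\beta^2}{2500}\le1-\frac{\theta_k^2}3.$$

Also $\sum_{\Gamma'}\mu_{\Gamma\Gamma'}^2\le C$ by (2).

Under the standard isometry between Hermite components and symmetric tensors, $F_\Gamma^{[n]}$ corresponds to a tensor $T_\Gamma=\sum_j\alpha_j(w+\lambda_j)^{\otimes n}$. Contracting $n-h$ indices with $w$ and projecting the others onto $w^\perp$ gives $\|\sum_j\alpha_j\lambda_j^{\otimes h}\|\le\|T_\Gamma\|$. Hence (5) with $g(t)=t^n$ yields

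$$T_\Gamma=\sum_{i\le k}\binom ni\mathrm E\operatorname{Sym}\big(Q_i\otimes\xi_i^{\otimes(n-i)}\big),\qquad\|Q_i\|\le C\|T_\Gamma\|,$$

where the $\xi_i$ are convex combinations of the vectors $w+\lambda_j$.

In the inner product of two such terms, every permutation pairs at least $n-2k$ factors $\xi$ with factors $\xi'$. Therefore

$$|\langle T_\Gamma,T_{\Gamma'}\rangle|\le Cn^{2k}\mu_{\Gamma\Gamma'}^{\,n-2k}\|T_\Gamma\|\,\|T_{\Gamma'}\|.$$

For all $n$ above a constant, the coefficients sum over $\Gamma'\ne\Gamma$ to at most $\frac12$. The lemma follows. □

Put $r:=1/\ln K$. We next split each group into *packets*, whose breakpoints are close at scale $r$.

**Lemma 5.2.** *Outside a set of $N(0,(1+r^2)I)$-measure $o(1)$, the function $F$ is a polynomial of degree at most $k$ plus a sum of packets $f_s$. Each group has at most $C$ packets, which are sums of ridge functions in its directions.*

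*Each packet has a direction $w_s=\pm w_j$, with $j$ in its group, and an offset $|b_s|\le3\sqrt{\ln K}$. In the span of the group, use the coordinates $t=(w_s\cdot z-b_s)/r$ and $z^\perp\perp w_s$. Then:*

*(a) The packets of the group are piecewise polynomials in $t$ of degree at most $k$. They have at most $C$ knots $t=-\lambda_j(z^\perp)$, with $\lambda_j$ affine. If $j$ is a knot of $f_s$ and $j'$ is a knot of another packet of the group, then $\|\lambda_j\|\le C$ and $\|\lambda_j-\lambda_{j'}\|\ge c$.*

*(b) The packet $f_s$ vanishes to the left of its knots. To their right it is a polynomial $\sum_it^iM_i(z^\perp)$ of degree at most $k$. We call $A_s:=\max_i\|M_i\|$ its amplitude.*

*(c) Almost everywhere, $f_s$ is an average of functions $Q(z^\perp)(t+\lambda(z^\perp))_+^i$, where $0\le i\le k$, $\deg Q\le k-i$, $\|Q\|\le CA_s$, and $\lambda$ is affine with $\|\lambda\|\le C$.*

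**Proof.** If $\nu=1$, there are no units.

*Power type.* Since $t_+^k+(-1)^k(-t)_+^k=t^k$, we may orient the directions within each group alike. Up to a polynomial, the units are then multiples of $(\ell_j)_+^k$, where $\ell_j=w_j\cdot z-b_j$ after renaming the offsets. Replace each unit with $|b_j|>3\sqrt{\ln K}$ by its piece at the origin. This changes $F$ on a set of measure $o(1)$.

Join two remaining units of a group when $\|\ell_i-\ell_j\|\le r$. The packets are the connected components, and $(w_s,b_s)$ is taken from any member $\ell_s$. For each remaining unit of the group, write

$$\ell_j=(w_j\cdot w_s)\,r\,(t+\lambda_j(z^\perp)).$$

If $|w_j-w_s|\le(k+2)r$, then $1-w_j\cdot w_s=O(r^2)$, so

$$\|r\lambda_j-(\ell_j-\ell_s)\|=O(r^2\sqrt{\ln K})=o(r).$$

Members of the packet thus have $\|\lambda_j\|\le k+o(1)$, and they are at distance at least $1-o(1)$ from nonmembers of this kind. If $|w_j-w_s|>(k+2)r$, then $|\nabla\lambda_j|\ge k+2$. This proves (a).

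Now $f_s=\sum_ja'_j(t+\lambda_j)_+^k$ has at most $k+1$ terms, and $M_{k-h}=\binom kh\sum_ja'_j\lambda_j^h$. This gives (b). All moments of order at most $k$ have norm at most $A_s$, so (5) gives (c).

*The case $\nu=2$.* A group is a single unit. Put $\sigma=rv_j$. If $\sigma\le1$, the knots are at least $c$ apart in the variable $t$. Each knot, with its jump polynomial, forms a packet $\sum_iM_it_+^i$.

If $\sigma>1$, the unit forms one packet $a\psi_0(\sigma t)$, up to an affine function. By (1), $A_s=|a\vartheta|\sigma^e\ge|a\vartheta|$. Property (c) follows from $g_0(\sigma t)=\int(t-u/\sigma)_+^0\,dg_0(u)$.

In both cases, replace packets with $|b_s|>3\sqrt{\ln K}$ by their pieces at the origin. □

Property (c) says that a packet is controlled by its behavior away from its knots. This is what fails for a bump. Packets with $A_s=0$ vanish almost everywhere, and we discard them. The directions $w_s$ satisfy (3) and (4) with a constant $B'\ge1$.

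Let $x\sim\gamma$, and put

$$F_x(y):=F(x+ry),\qquad t_s:=(w_s\cdot x-b_s)/r,\qquad p_s:=\mathrm P[|t_s|\le1]\le r.$$

Since $r|b_s|\to0$, for large $K$

$$\text{the density of }t_s\text{ is at most }p_se^{|t|/2}.\tag{6}$$

To *remove* a packet at $x$ means to replace it by its polynomial piece at $x$. Let $\omega_s(x)$ be the probability, over $y\sim\gamma$, that a knot of $f_s$ separates $x$ from $x+ry$. Let $\omega_0(x)$ be the probability that $x+ry$ lies in the exceptional set of Lemma 5.2, so that $\mathrm E\omega_0=o(1)$. Finally, put

$$\|g\|_*^2:=\sum_{n\ge n_0}n^{1/4}\|g^{[n]}\|^2,\qquad u_s:=\|f_s(x+r\,\cdot)\|_*^2.$$

**Lemma 5.3.** *Let $G$ be the function of $y$ obtained from the decomposition of $F_x$ by retaining a set $\mathcal R$ of packets and removing the others. The set $\mathcal R$ may depend on $x$. Then:*

*(i) $\|G\|_*^2\le C\sum_{s\in\mathcal R}u_s$ and $\gamma\{G\ne F_x\}\le\omega_0+\sum_{s\notin\mathcal R}\omega_s$.*

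*(ii) $\mathrm E[u_s\mid t_s]\le CA_s^2e^{-|t_s|}$ and $\mathrm E[\omega_s\mid t_s]\le Ce^{-|t_s|}$.*

*(iii) For each $\delta>0$ and each $s$, there is an event $\Omega_s(\delta)$ of probability at least $1-\delta$, independent of $t_s$, such that for all $\mathcal R$ and $\Lambda\ge1$,*

$$\|G\|^2\ge c(\Lambda,\delta)\sum_{s\in\mathcal R}A_s^2\,\mathbf 1[\,|t_s|\le\Lambda,\ \Omega_s(\delta)\,].$$

**Proof.** Part (i) follows from Lemma 5.1 and the definitions.

For (ii), let $P$ have degree at most $k$, and let $E$ be a half-space whose boundary is at distance $\tau$ from the origin. We claim that

$$\|P\mathbf 1_E\|_*^2\le C\|P\|^2e^{-c\tau^2}.\tag{7}$$

Since $\|P\|_*=0$, we may assume $\gamma(E)\le\frac12$. Put $g=P\mathbf 1_E$, and let $y,y'$ have correlation $1-1/N$. Then $\mathrm E|P(y)-P(y')|^2\le2k\|P\|^2/N$. The boundary of $E$ separates $y$ from $y'$ with probability at most $\min(CN^{-1/2},2\gamma(E))$. Hölder's inequality and hypercontractivity give

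$$\sum_{n\ge N}\|g^{[n]}\|^2\le\mathrm E|g(y)-g(y')|^2\le C\|P\|^2N^{-2/5}\gamma(E)^{1/10}.$$

Summing over dyadic $N$ proves (7).

By convexity, it suffices to treat one function from Lemma 5.2(c). At $x+ry$ it equals $Q(x^\perp+ry^\perp)(\tau+v\cdot y)_+^i$, where $\tau=t_s+\lambda(x^\perp)$ and $1\le|v|\le2$. By (7), its squared seminorm is at most

$$C(1+|\tau|)^{2k}e^{-c\tau^2}\|Q(x^\perp+r\,\cdot)\|^2\le Ce^{-|t_s|}e^{|\lambda(x^\perp)|}\|Q(x^\perp+r\,\cdot)\|^2.$$

The vector $x^\perp$ is independent of $t_s$ and has dimension at most $k$. Averaging over it gives the bound for $u_s$. The bound for $\omega_s$ follows in the same way from the Gaussian tail estimate.

For (iii), call $z^\perp$ *regular* if the following hold at $z^\perp$:

- the knots of $f_s$ lie in $[-1/\kappa,1/\kappa]$;
- they are at least $\kappa$ away from the other knots of the group;
- $\max_i|M_i(z^\perp)|\ge\kappa A_s$.

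By Lemma 5.2(a) and the Carbery–Wright inequality, for small $\kappa=\kappa(\delta)$ the point $x^\perp+ry^\perp$ is regular with probability at least $1-\delta/2$. Let $\Omega_s(\delta)$ be the event that it is regular with conditional probability at least $\frac12$, given $x^\perp$.

Let $s\in\mathcal R$, let $g$ be the sum of the retained packets of its group, and let $P$ be any polynomial of degree less than $n_0$. Consider a line on which $z^\perp$ is fixed and regular. The knots of $f_s$ form at most $C$ runs of consecutive knots. Each run is flanked by two intervals of length $\kappa$ without knots.

The total jump $\sum_it^iM_i(z^\perp)$ is the sum, over the runs, of the differences between the polynomials representing $g-P$ on the flanking intervals. So one of these polynomials has a coefficient of size at least $c\kappa A_s$. Its $L^2$-norm on its interval is then at least $c(\kappa)A_s$.

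If $|t_s|\le\Lambda$, the density of $t=t_s+w_s\cdot y$ on that interval is at least $c(\kappa,\Lambda)$. On $\Omega_s(\delta)$, integration over $y^\perp$ gives

$$\sum_{n\ge n_0}\|g(x+r\,\cdot)^{[n]}\|^2\ge c(\Lambda,\delta)A_s^2.$$

Sum over the groups using Lemma 5.1. □

The *impurity* of $G$ is $\operatorname{imp}G:=\min(\gamma\{G\ge0\},\gamma\{G<0\})$. Its *$\varepsilon$-localization* is the random function $y\mapsto G(\sqrt{1-\varepsilon^2}\,x'+\varepsilon y)$, where $x'\sim\gamma$. We call $G$ *$R$-tame* if $\|G\|_*^2\le R\|G\|^2$. We may assume $\eta<1$.

**Lemma 5.4.** *For every $R$ there are $c_R,\varepsilon_R>0$ with the following property. If $G$ is $R$-tame, $\gamma\{G'\ne G\}\le c_R$, and $\varepsilon\le\varepsilon_R$, then the $\varepsilon$-localization of $G'$ has impurity at most $\eta$ with probability at least $c_R$.*

**Proof.** If $G=0$, use Markov's inequality. Otherwise normalize $\|G\|=1$, and take $N\ge n_0$ with $RN^{-1/4}\le\frac12$. By hypercontractivity,

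$$\tfrac12\le\Big\langle G,\sum_{n<N}G^{[n]}\Big\rangle\le3^{N/2}\|G\|_{4/3}.$$

Hölder's inequality then gives $\gamma\{|G|\ge a\}\ge a$ for some $a=a(R)>0$.

Let $\bar G(x')$ be the mean of the localization of $G$. For every $N'\ge n_0$,

$$\mathrm E(G-\bar G)^2\le N'\varepsilon^2+R(N')^{-1/4}.$$

Take $c_R=a\eta/8$. For small $\varepsilon$, the event that $|G-\bar G|\ge a/2$ or $G\ne G'$ has probability at most $a\eta/4$. Thus, with probability at least $a/2$ over $x'$, we have $|\bar G|\ge a/2$ and this event has conditional probability at most $\eta$. Outside the event, $G'$ has the sign of $\bar G$. □

The function $F$ need not be tame, since packets of large amplitude may be active only rarely. The next lemma deals with them.

**Lemma 5.5.** *There is a finite set of constants $R$ such that, with probability at least $c$ over $x$, the function $F_x$ agrees outside a set of measure $c_R$ with an $R$-tame function, for one of these $R$.*

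**Proof.** We choose a large constant $M$ and then a small constant $p\le\min(\frac12,1/M)$. Finally $K$ is taken large.

Suppose first that $\sum_sp_s\ge p$. Order the packets by decreasing amplitude. Call those in the shortest initial segment with $\sum p_s\ge p$ *large*, and the others *small*. Since $p_s\le r$, the sum over the large packets is at most $2p$. Rescale $F$ so that the least large amplitude is $1$. Put

$$V:=\sum_{\rm small}A_s^2p_s,\qquad U:=\sum_{\rm small}u_s.$$

By (6) and Lemma 5.3(ii), there is $C_1$ independent of $M,p$ such that

$$\mathrm EU\le C_1V,\qquad\mathrm E\sum_{\rm large}\frac{u_s}{A_s^2}\le C_1p,\qquad\mathrm E\Big[\omega_0+\sum_{\rm large}\omega_s\Big]\le C_1p.\tag{8}$$

*Case 1: $V\ge Mp$.* Let $Z=\sum_{\rm small}A_s^2\mathbf 1[|t_s|\le1,\Omega_s(\frac12)]$. Then $\mathrm EZ\ge V/2$. Dropping the events $\Omega_s$ and applying (4) gives $\mathrm EZ^2\le V^2+B'V$. Since $\mathrm E[Z-U/(4C_1)]\ge V/4$, the Cauchy–Schwarz inequality yields

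$$\mathrm P\Big[Z>\frac U{4C_1}\Big]\ge\frac V{16(V+B')}\ge\frac{Mp}{32B'}.$$

On this event, retain the small packets. By Lemma 5.3, the result is $R_*$-tame, with $R_*$ independent of $M,p$. By (8), it differs from $F_x$ on a set of measure more than $c_{R_*}$ with probability at most $C_1p/c_{R_*}$. Choose $M=64B'C_1/c_{R_*}$. The conclusion then holds with probability at least $Mp/(64B')$.

*Case 2: $V<Mp$.* Let $N(\Lambda)$ count the large packets with $|t_s|\le\Lambda$. By (4) and the second moment inequality,

$$\mathrm P[N(1)\ge1]\ge\frac p{2B'}.\tag{9}$$

Put $L=\lceil2B'\rceil$. Apply (3) to the large packets, with functions equal to $p^{-1/B'}$ on $\{|t_s|\le\Lambda\}$ and to $1$ elsewhere. By (6), the right side of (3) is at most $C(\Lambda)$. Hence

$$\mathrm P[N(\Lambda)\ge L]\le C(\Lambda)p^2.\tag{10}$$

Let $\beta=1/(8B'(L+1))$. We exclude $2L+2$ events, each of probability at most $\beta p$. By (8), outside the first of them,

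$$U+\sum_{\rm large}u_s/A_s^2\le C_2:=C_1(M+1)/\beta.\tag{11}$$

Starting from $\Lambda_0=1$, we define constants for $i=0,\dots,L-1$ as follows.

1. Choose $\delta_i$ so small that, outside one more event, $\Omega_s(\delta_i)$ holds for all large packets with $|t_s|\le\Lambda_i$. This is possible because the expected number of failures is at most $C(\Lambda_i)p\delta_i$.

2. Let $G_i$ retain the small packets and the large packets with $|t_s|\le\Lambda_i$. Suppose that $N(1)\ge1$ and that no excluded event occurs. Let $A\ge1$ be the greatest amplitude of a retained large packet. Lemma 5.3 and (11) give $\|G_i\|_*^2\le CC_2A^2$ and $\|G_i\|^2\ge c(\Lambda_i,\delta_i)A^2$. So $G_i$ is $R_i$-tame for a constant $R_i$.

3. Choose $\Lambda_{i+1}>\Lambda_i$ so large that, outside one more event,
$$\omega_0+\sum_{\rm large}\omega_s\mathbf 1[|t_s|>\Lambda_{i+1}]\le c_{R_i}.$$
This is possible because the left side has mean at most $Cpe^{-\Lambda_{i+1}/2}+o(1)$.

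None of these constants depends on $p$. Now use (10) to choose $p$ so that the last event, $N(\Lambda_L)\ge L$, has probability at most $\beta p$.

By (9), with probability at least $p/(4B')$ we have $N(1)\ge1$ and no excluded event occurs. Then one of the $L$ intervals $(\Lambda_i,\Lambda_{i+1}]$ contains no value $|t_s|$ of a large packet. The corresponding $G_i$ has the required properties.

It remains to treat $\sum_sp_s<p$. Remove all packets. The result is a polynomial of degree at most $k$, so it is $R_*$-tame. As in Case 1, the removal fails with probability at most $Mp/(64B')<\frac12$. □

**Proof of Theorem 4.3.** The class (2) is closed under translations and dilations of $z$. Apply Lemma 5.5 to $F(\cdot/\sqrt{1+r^2})$, and then Lemma 5.4 with the least of the relevant values $\varepsilon_R$. Together these two steps form an $\varepsilon_1$-localization, where $\varepsilon_1\ge c/\ln K$ does not depend on $F$. It has impurity at most $\eta$ with probability at least $c$.

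Let $F_0=F,F_1,F_2,\dots$ be successive $\varepsilon_1$-localizations. Each belongs to the class (2). The sequence $\gamma\{F_i\ge0\}$ is a martingale, so $\operatorname{imp}F_i$ is a supermartingale. Stopping when the impurity first falls to $\eta$ gives

$$\mathrm E\operatorname{imp}F_T\le\eta+(1-c)^T\le2\eta$$

for a constant $T$.

The function $F_T$ is an $\varepsilon_1^T$-localization of $F$. Evaluating it at two independent points shows that the disagreement probability for $\varepsilon=\varepsilon_1^T$ is at most $4\eta$. By the Hermite expansion, this probability is nondecreasing in $\varepsilon$. Replace $\eta$ by $\eta/4$. □

### 5.3. Rescaling of directions and proof of Theorem 4.2

For one hidden layer, Bartlett et al. (2019, Theorem 7) give

$$\ln\Pi_{\mathcal M}(n)\le CKd\ln(n/d)\quad\text{for }n\ge6Kd,\tag{12}$$

and VC-dimension $O(Kd\ln K)$. A class of VC-dimension $v$ has an $\eta$-net of size at most $(C/\eta)^{Cv}$ (Haussler, 1995).

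Every element of $\mathcal M$ has the form $G\circ U$, where $G\in\mathcal M(\psi,K,K)$ and $U$ is a $K\times d$ matrix with orthonormal rows. The class $\mathcal M(\psi,K,K)$ has an $\eta$-net of size $\exp(O(K^2\ln K))=2^{o(m^*)}$. It therefore suffices to cover the functions $G\circ U$ for a fixed $G=\operatorname{sgn}F$, with a bound uniform in $G$.

*Choice of the noise.* Let $w_j\in\mathbb R^K$ be the unit directions of the nonconstant units of $F$. Fix $\kappa\in(1/\nu,2)$ and put $\zeta=1/(K\ln^2K)$. Let $\Sigma$ minimize

$$\Phi(\Sigma)=\operatorname{tr}\Sigma-\ln\det\Sigma+\kappa\sum_j\ln(w_j^T\Sigma w_j+\zeta^2)$$

over positive definite matrices. The minimum exists because $\Phi\to\infty$ when an eigenvalue tends to $0$ or $\infty$. Since $\Phi(\Sigma)\le\Phi(I)\le3K$,

$$-\ln\det\Sigma\le2\kappa K\ln(1/\zeta)+3K.\tag{13}$$

Put $\sigma_j=|\Sigma^{1/2}w_j|$ and $\hat w_j=\Sigma^{1/2}w_j/\sigma_j$. The equation $\nabla\Phi=0$, multiplied on both sides by $\Sigma^{1/2}$, reads

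$$\Sigma+\kappa\sum_j\frac{\sigma_j^2}{\sigma_j^2+\zeta^2}\,\hat w_j\hat w_j^T=I.$$

In particular, $\Sigma\preceq I$. Call a unit *frozen* if $\sigma_j\le1/(K\ln K)$. Fix $B\in(1/\kappa,\nu)$. For large $K$, the other units satisfy $\sum\hat w_j\hat w_j^T\preceq BI$.

*Stability.* Write $z=z_0+\Sigma^{1/2}y$, with independent $z_0\sim N(0,I-\Sigma)$ and $y\sim\gamma$. Replace each frozen unit by its polynomial piece at $z_0$. This changes $F(z)$ with probability at most $C\sum_{\rm frozen}\sigma_j=o(1)$. For each $z_0$, the resulting function of $y$ has the form (2).

Take $\varepsilon=(\ln K)^{-C}$ from Theorem 4.3, and put $A=I-\varepsilon^2\Sigma$. Applying the theorem to $y$ shows that standard Gaussian vectors $z,z'$ with cross-covariance $A$ satisfy

$$\mathrm P[G(z)\ne G(z')]\le\eta+o(1).\tag{14}$$

We may write $z'=Az+Sy''$, where $y''\sim\gamma$ is independent of $z$ and $S=(I-A^2)^{1/2}$. Note that $S^2\succeq\varepsilon^2\Sigma$.

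*Volume comparison.* Given $U$, let $V=AU+SZ/\sqrt d$, where $Z$ has independent standard Gaussian entries. Given $x\in\mathbb R^d$, the vector $Zx/\sqrt d$ has law $N(0,|x|^2I/d)$. Its total variation distance from $\gamma$ is at most $C\sqrt K\,\big||x|^2/d-1\big|$. For $x\sim\gamma$, this has mean $O(\sqrt{K/d})=o(1)$.

Hence (14) gives $\mathrm E\operatorname{dist}(G\circ U,G\circ V)\le2\eta$. The Frobenius norm satisfies $\mathrm E\|V\|_F^2=K$. By Markov's inequality, the set

$$\mathcal B_U=\{V:\operatorname{dist}(G\circ U,G\circ V)\le4\eta,\ \|V\|_F^2\le4K\}$$

has probability at least $\frac14$. Bounding the density of $V$ by its maximum gives

$$\operatorname{vol}\mathcal B_U\ge\tfrac14(2\pi/d)^{Kd/2}(\det S)^d.$$

For classifiers $G\circ U$ at mutual distances greater than $8\eta$, the sets $\mathcal B_U$ are disjoint. They lie in a ball of volume at most $(8\pi e/d)^{Kd/2}$. By (13), the number of such classifiers is at most

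$$4(4e)^{Kd/2}(\det S)^{-d}\le\exp\big(\kappa Kd\ln K+O(Kd\ln\ln K)\big).$$

A maximal such family is an $8\eta$-net. Thus $\log_2N(\mathcal M,9\eta)\le(\kappa+o(1))Kd\log_2K$. Since $\eta>0$ and $\kappa>1/\nu$ were arbitrary, the theorem follows. □

### 5.4. Planted bumps and proof of Theorem 4.1

Fix $D\in[0,\frac12)$. Put $\lambda=1-2D$ and $I_D=(1-H(D))\ln2$.

For small $p>0$, dilate the bump of Table 1 so that it is nonzero on a set of Gaussian measure $p$. This set lies in $[-Cp,Cp]$. Let $\chi\in\{-1,0,1\}$ be the sign of the dilated bump, with $\chi=0$ where it vanishes. Put

$$\bar\chi=\int\chi\,d\gamma,\qquad\phi=\chi-\frac{\bar\chi}{1-p}\mathbf 1[\chi=0].$$

Then $1\pm\lambda\phi$ are probability densities with respect to $\gamma$. The next lemma says that a bump which predicts the labels can be planted by moving very few points.

**Lemma 5.6.** *Fix $\varepsilon\in(0,1)$. Let $p\to0$, $\ln^2(1/p)=o(d')$, and*

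$$npI_D\le(1-\varepsilon)d'\ln(1/p).$$

*Let $y_1,\dots,y_n$ be signs with $\bar\chi\sum_iy_i\ge0$. Then independent standard Gaussian points $x_1,\dots,x_n\in\mathbb R^{d'}$ can be coupled with a random unit vector $w$ and points $x_1',\dots,x_n'$ so that:*

*(i) given $w$, the $x_i'$ are independent, with densities $1+\lambda y_i\phi(w\cdot x)$ with respect to $\gamma$;*

*(ii) $\mathrm E\operatorname{card}\{i:x_i'\ne x_i\}=o(d')$, uniformly in $n$ and the signs.*

**Proof.** Put $\theta=p^{1-\varepsilon/2}$. Take a maximal set of lines with mutual angles at least $\theta$, each represented by a unit vector. Let $w$ represent the line nearest to a uniformly random direction. Its law $\mu$ satisfies $\mu(w)\le(C\theta)^{d'-1}$.

Generate the $x_i'$ as in (i). Their joint density is

$$Z=\sum_v\mu(v)L_v,\qquad L_v=\prod_i\big(1+\lambda y_i\phi(v\cdot x_i')\big).$$

Their relative entropy with respect to $\gamma^{\otimes n}$ is $\mathrm E\ln Z$. Marton's (1986) transportation inequality gives a coupling with $\gamma^{\otimes n}$ in which the expected number of different points is at most $\sqrt{n\,\mathrm E\ln Z}$. Write $Z=\mu(w)L_w+Z'$. For any $\beta\in(0,1)$,

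$$\ln Z\le\ln(p+Z')+\beta^{-1}\big(\mu(w)L_w/p\big)^\beta.\tag{15}$$

*The last term.* Let $J(u)=(1+u)\ln(1+u)-u$. For $|u|\le1$, the quantity $(1+u)^{1+\beta}-1-(1+\beta)u$ is at most $\beta J(u)+C\beta^2$, and also at most $Cu^2$. Moreover, $J(\lambda)\le J(-\lambda)$ and $J(\lambda)+J(-\lambda)=2I_D$. Since $\bar\chi\sum y_i\ge0$, it follows that

$$\ln\mathrm E[L_w^\beta\mid w]=\sum_i\ln\int(1+\lambda y_i\phi)^{1+\beta}d\gamma\le np(\beta I_D+C\beta^2+Cp).$$

On the other hand, $\ln\mu(w)\le-(1-\varepsilon/2-o(1))d'\ln(1/p)$. For a small fixed $\beta$, the last term of (15) therefore has mean at most $p$.

*The first term.* Let $\Psi(q)=\mathrm E\,\phi(u)\phi(u')$ for standard normal variables with correlation $q$. Then

$$\mathrm E[L_v\mid w]=(1+\lambda^2\Psi(v\cdot w))^n\le e^{n|\Psi(v\cdot w)|}.$$

The function $\phi$ has mean zero, and up to an additive constant it is bounded and supported in $[-Cp,Cp]$. The formula for the bivariate normal density gives

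$$|\Psi(q)|\le Cp^2(q^2+p^2)\ \text{ if }|q|\le\tfrac12,\qquad|\Psi(q)|\le\frac{Cp^2}{\sqrt{1-q^2}}\ \text{ if }|q|<1.$$

For independent $v,w\sim\mu$, we have $|v\cdot w|\le|q_0|+2\theta$, where $q_0$ is the inner product of two independent uniform unit vectors. It satisfies $\mathrm Ee^{\zeta d'q_0^2}\le(1-2\zeta)^{-1/2}$ for $0\le\zeta<\frac12$. Take $\zeta=Cp\ln(1/p)$.

Pairs with $|v\cdot w|\le\frac12$ then contribute at most $\exp(C\zeta(1+d'\theta^2))$ to $\mathrm EZ'$. The other pairs with $v\ne w$ have probability at most $e^{-cd'}$, and for them $n|\Psi|\le C\zeta d'/\theta=o(d')$. They contribute at most $p$.

Jensen's inequality now gives $\mathrm E\ln Z\le C\zeta(1+d'\theta^2)$. Therefore

$$\sqrt{n\,\mathrm E\ln Z}\le Cd'\ln(1/p)\sqrt{1/d'+\theta^2}=o(d').\qquad\square$$

**Proof of Theorem 4.1.** *Lower bound on the error.* Let $\alpha>1$ and $0<\delta<D<D(\alpha)$. By (12), for each fixed $\eta$ and all large $K$ we have $\Pi_{\mathcal M}(\lceil m/\eta\rceil)^2\le e^{C_3m}$, with $C_3$ independent of $\eta$. Choose $\eta$ so that $8e^{C_3}\eta^\delta<1$.

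The second term in Theorem 3.1 then tends to zero. So does the first, by Theorem 4.2 and $\alpha(1-H(D))>1$. Let $D\uparrow D(\alpha)$ and $\delta\downarrow0$. For $\alpha=1$, no lower bound is needed.

*Construction.* Take $D=0$ if $\alpha<1$, and any $D\in(D(\alpha),\frac12)$ otherwise. In both cases $\alpha(1-H(D))<1$. For small $\varepsilon>0$, put

$$s=\frac{(1-2\varepsilon)d\ln K}{I_D},\qquad T=\Big\lceil\frac m{(1-\varepsilon)s}\Big\rceil.$$

If $\varepsilon$ is small enough, then $\nu T\le(1-\varepsilon)K$ for large $K$.

We choose orthonormal directions one at a time while modifying a copy of the sample. Initially all points are *undecided*. We maintain the following property. Given the labels, the chosen directions, and the coordinates along them, the projections of the undecided points onto the orthogonal complement are independent and standard Gaussian.

Stop after $T$ steps, or when the number $n$ of undecided points falls below $Kd/\ln K$. Otherwise put $p=s/n$, so that $c/K\le p\le C\ln^2K/K$. Choose the sign of the bump so that $\bar\chi\sum y_i\ge0$, the sum being over the undecided points. The complement has dimension $d'=(1-o(1))d$, so Lemma 5.6 applies to the projections.

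Replace the projections by the coupled points, and take $w$ as the next direction. The planted densities depend only on $w\cdot x$, so the property is preserved. Each undecided point with $\chi(w\cdot x_i')\ne0$ is now decided and receives this value as its prediction.

Conditionally on the previous directions, coordinates, and labels, the number of points decided in a step is a sum of independent indicators. Its mean is $np+\lambda\bar\chi\sum y_i\ge s$. The number decided wrongly is another such sum, with mean at most $(1-\lambda)np/2=Ds$. It is zero if $D=0$.

By Chernoff's bound, with probability at least $1-2Te^{-cs}\to1$, every step decides at least $(1-\varepsilon)s$ points and at most $(D+\varepsilon)s$ of them wrongly. Then fewer than $Kd/\ln K$ points remain undecided. By Lemma 5.6(ii) and Markov's inequality, only $o(Kd)$ points are ever modified, with probability tending to one.

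Let $g_t(w_t\cdot x)$ be the bump used in step $t$. For $R$ large enough, the sign of

$$\sum_tR^{-t}g_t(w_t\cdot x)\tag{16}$$

at each point of $X$ is that of the first nonzero term, if there is one. So (16) reproduces the prediction at every decided point that was never modified.

Each bump takes $\nu$ units, up to an affine function. If the total affine correction is not constant, the left piece of $\psi$ is a nonconstant affine function, and one more unit supplies the correction on $X$. Hence

$$\operatorname{err}(f,\mathcal M)\le D+O(\varepsilon)+o(1),$$

which completes the proof of (ii).

For (i), only $o(Kd)$ points are misclassified, and we correct them as in Baum (1988). Split them into $o(K)$ sets, each with at most $d$ points and a common label. Almost surely, each set lies on a hyperplane containing no other point of $X$. A sufficiently thin bump takes the required sign on that hyperplane and vanishes on the rest of $X$. Place these bumps first in (16). The total number of units is still at most $K$. □

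**Proof of Corollary 4.5.** Apply the construction with $K=(1+o(1))\nu m/(d\log_2(m/d))$, the $o(1)$ term decreasing slowly enough. It uses at most $K/\nu$ B-splines, and only their supports and signs matter.

For large $b$, the unit $\rho_k(w_t\cdot x+b)$ is a strictly increasing function of $w_t\cdot x$ on $X$ and on the support of the $t$th bump. Use these units as the first hidden layer. In the second, attach to each of them $k+2$ units with a single input, forming a B-spline on the image of that support. Choose the output weights as in (16). The network computes $f$ and has at most $(K/\nu)(d+O(1))$ parameters. The comparison with shallow networks follows from Corollary 4.4. □

## 6. Discussion

For the activations considered here, one integer determines to leading order both the capacity of a shallow network and its error on random classifiers. Estimates of growth functions do not detect this integer. It appears once classifiers that agree on most inputs are merged, which supports the suggestion of Kůrková and Sanguineti (2023) about coherence.

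The results are asymptotic and concern existence. The networks in (16) have very small margins and output weights of very different sizes, and we do not claim that training finds them. The replica predictions cited in the introduction concern constrained models and are not contradicted.

Three cases remain open. The first is that of widths $K\ge d$, where the proof of Theorem 4.2 does not apply. The second is that of general activations with tails of degree at least two, whose polynomial parts may need extra units to cancel. The third is that of smooth activations such as the logistic sigmoid, for which we lack the estimate (12).

## References

Baldassi, C., Malatesta, E. M., & Zecchina, R. (2019). Properties of the geometry of solutions and capacity of multilayer neural networks with rectified linear unit activations. *Physical Review Letters*, *123*, 170602.

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, *134*, 335–361.

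Bartlett, P. L., Harvey, N., Liaw, C., & Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, *20*, 1–17.

Baum, E. B. (1988). On the capabilities of multilayer perceptrons. *Journal of Complexity*, *4*, 193–215.

Bubeck, S., Eldan, R., Lee, Y. T., & Mikulincer, D. (2020). Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.

Carbery, A., & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, *8*, 233–248.

Chen, W.-K., Dafnis, N., & Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, *280*, 643–689.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, *14*, 326–334.

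de Boor, C. (2005). Divided differences. *Surveys in Approximation Theory*, *1*, 46–69.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, *65*, 612–625.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, *69*, 217–232.

Janson, S. (1997). *Gaussian Hilbert spaces*. Cambridge University Press.

Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, *20*, 389–412.

Kůrková, V., & Sanguineti, M. (2023). Approximation of classifiers by deep perceptron networks. *Neural Networks*, *165*, 654–661.

Kůrková, V., & Sanguineti, M. (2025). Networks with finite VC dimension: Pro and contra. arXiv:2502.02679.

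Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, *32*, 445–446.

Mitchison, G. J., & Durbin, R. M. (1989). Bounds on the learning capacity of some multi-layer networks. *Biological Cybernetics*, *60*, 345–356.

Monasson, R., & Zecchina, R. (1995). Weight space structure and internal representations. *Physical Review Letters*, *75*, 2432–2435.

Montanari, A., & Zhou, K. (2022). Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.

Nishiyama, S., & Ohzeki, M. (2024). Solution space and storage capacity of fully connected two-layer neural networks with generic activation functions. arXiv:2404.13404.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Shannon, C. E. (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, *7*, 142–163.

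Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, *21*, 163–179.

Xiong, Y., Kwon, C., & Oh, J.-H. (1997). The storage capacity of a fully-connected committee machine. *Advances in Neural Information Processing Systems*, *10*.

Zavatone-Veth, J. A., & Pehlevan, C. (2021). Activation function dependence of the storage capacity of treelike neural networks. *Physical Review E*, *103*, L020301.
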